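\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Definition}{Definition}[section]
\newtheorem{Remark}{Remark}[section]
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\Ic{{\cal I}}
\def\Lc{{\cal L}}
\def\Mc{{\cal M}}
\def\Bc{{\cal B}}
\def\Rc{{\cal R}}
\def\Nc{{\cal N}}
\def\K{{\sf K}}
\def\kk{{\sf k}}
\def\err{{\rm err}}
\def\eps{\varepsilon}
\def\ep{\hbox{ }\hfill$\Box$\medskip}
\def\pf{\noindent\textbf{Proof.} }

\begin{document}
\title{Probabilistic Approximation at Polynomial Cost\\ for Switching Systems of Variational Inequalities\\ with Elliptic or Common Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the coupled systems of variational inequalities of optimal switching in high dimension $d$. The number of regimes is fixed, the switching costs are positive constants satisfying a strict triangle inequality, the driver does not depend on the gradient, and the data obey boundedness and Lipschitz conditions uniform in $d$. We construct a Monte Carlo algorithm that computes the solution at a point, with mean square error $\eps^2$, at an expected cost polynomial in $d$ and $1/\eps$. It applies when the operators on the different lines are uniformly elliptic. It also applies when they share a possibly degenerate volatility and differ by bounded Girsanov drifts. If this structural condition is removed, no randomized algorithm has polynomial cost.
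\end{abstract}

\noindent{\bf MSC Classification (2020):} 93E20, 65C05, 65Y20, 35K86, 49L25.

\section{Introduction}

Hutzenthaler et al.\ (2020) proved that semilinear heat equations can be solved by a Monte Carlo method at a cost polynomial in the dimension $d$ and the inverse accuracy $1/\eps$. In this paper we obtain such a result for coupled systems of variational inequalities of the form
\begin{equation}\label{SVI}
\min\Big[-\frac{\partial v_i}{\partial t}-\Lc^iv_i-f\big(i,.,(v_k)_{k\in\Ic}\big)\,,\ \min_{j\neq i}\,(v_i-v_j+c_{ij})\Big]=0,\qquad v_i(T,.)=g(i,.),
\end{equation}
on $[0,T)\times\R^d$. Here $i\in\Ic:=\{1,\dots,m\}$, $m\ge2$, and
\[
\Lc^i\varphi:=b(i,.)\cdot D_x\varphi+\tfrac12{\rm tr}\big(\sigma\sigma^\top(i,.)D_x^2\varphi\big).
\]

Hu and Tang (2010) represent such systems by obliquely reflected BSDEs when all the lines carry the same operator. Elie and Kharroubi (2010) allow for different operators, and more general constraints, by means of a constrained BSDE with jumps. Their aim is an efficient probabilistic scheme. They obtain a convergent one by penalization, time discretization and regression, and leave its quantitative analysis open.

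Rates for the time discretization are now known, see Gassiat et al.\ (2012) and Chassagneux and Richou (2019). Error bounds including the conditional expectations are given by Gassiat et al.\ (2012), A\"{\i}d et al.\ (2014) and Labart and Morlais (2026). They rest on quantization grids or local bases whose size grows exponentially with $d$.

The known dimension-free methods meet a different obstacle. The cost bounds for multilevel Picard schemes are exponential in the Lipschitz constant of the driver, hence in the penalization parameter. Beck et al.\ (2023) treat discrete-time Bellman equations with a fixed discount factor. For optimal stopping, Chen and Goldberg (2018) obtain a dimension-free cost that is exponential in a power of $1/\eps$. The neural network results of Gonon (2022) and Ye and Wong (2026) concern expressivity on a fixed time grid. We know of no published polynomial bound for \eqref{SVI}, even when every $\Lc^i$ is the Laplacian.

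We fix $m$ and work under the boundedness, Lipschitz and cost assumptions {\bf (H0)}-{\bf (H1)} of Section 2. Our results are the following.
\begin{itemize}
\setlength\itemsep{0pt}
\item The system is solvable at polynomial cost if the operators $\Lc^i$ are uniformly elliptic. Both the drift and the volatility may depend on the regime.
\item The same holds if the regimes share a volatility, possibly degenerate, and their drifts differ by bounded Girsanov terms. This includes the case of a common operator.
\item Without these structural conditions, every algorithm needs at least $c_d\,\eps^{-(d-2)/2}$ evaluations of the data for small $\eps$, already for two regimes.
\end{itemize}

The algorithm uses no basis functions. Nested simulation is affordable when the controller faces few decision dates, so we discard almost all the dates of a fine grid. A switch can be postponed whenever an equally good opportunity will come later, and it suffices to keep the dates that have a fair chance of being the last such opportunity. The key fact is that a solution of accuracy $\eta$ allows this selection with a loss of order $\eta/r$ only, while leaving a number of dates polynomial in $r$. Indeed, its error is almost a martingale, so it almost cancels when two dates are compared. We apply the selection repeatedly, with more and more accurate solutions on fewer and fewer dates, so that the expensive ones are rarely called.

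Several ingredients are classical. We use the simulated trees of Broadie and Glasserman (1997) and Kearns et al.\ (2002), and martingales attached to a stopping rule as in Andersen and Broadie (2004). The allocation of effort between accuracies follows the multilevel principle of Giles (2008) and Hutzenthaler et al.\ (2020).

Section 2 states the results and discretizes the system. Section 3 is devoted to the selection of dates, and Section 4 to the algorithm and its cost. The lower bound is proved in Section 5.

\paragraph{Notation.} We write $|.|$ for the Euclidean and Frobenius norms and $\|.\|$ for the operator norm. In Sections 2 to 4, a \emph{constant} is a positive number depending only on the parameters $(m,T,L,c_0)$ of the assumptions. The letter $C$ denotes a constant that may change from line to line.

\section{The system and its discrete-time version}

\subsection{Assumptions and main results}

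\noindent{\bf (H0)} There exists $L\ge1$ such that, for all values of the arguments,
\begin{enumerate}[(i)]
\setlength\itemsep{0pt}
\item $|b(i,x)-b(j,x')|+|\sigma(i,x)-\sigma(j,x')|\le L(|x-x'|+{\bf 1}_{i\ne j})$ and $\|\sigma(i,x)\|\le L$;
\item $|f(i,x,y)-f(i,x',y')|\le L(|x-x'|+\max_k|y_k-y_k'|)$ and $|f(i,x,0)|\le L$;
\item $|g(i,x)-g(i,x')|\le L|x-x'|$ and $|g(i,x)|\le L$.
\end{enumerate}

\noindent{\bf (H1)} We have $c_{ii}=0$ and $g(i,.)\ge g(j,.)-c_{ij}$. There exists $c_0>0$ such that
\[
c_{ij}\ge c_0\quad\mbox{and}\quad c_{ij}+c_{jk}\ge c_{ik}+c_0\qquad\mbox{whenever } i\ne j,\ j\ne k.
\]

\noindent{\bf (H2)} One of the following holds:
\begin{enumerate}[(a)]
\setlength\itemsep{0pt}
\item the $d\times d$ matrices $\sigma(i,x)$ are invertible and $\|\sigma(i,x)^{-1}\|\le L$;
\item $\sigma$ does not depend on $i$, and $b(i,.)-b(j,.)=\sigma\beta_{ij}$ for Borel maps $\beta_{ij}$ with $|\beta_{ij}|\le L$.
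\end{enumerate}

Let $W$ be a $d$-dimensional Brownian motion. A strategy is an adapted $\Ic$-valued process $I$ with finitely many switches. Its state solves $dX=b(I,X)dt+\sigma(I,X)dW$. For two strategies and two initial points, Doob's inequality, the It\^o isometry and Gronwall's lemma give
\begin{equation}\label{stab}
\E\sup_{t\le u\le t'}|X_u-X'_u|^2\le C\Big(|X_t-X'_t|^2+\E\int_t^{t'}{\bf 1}_{I_u\ne I'_u}\,du\Big).
\end{equation}
We define $v$ as the solution of
\begin{equation}\label{rep}
v_i(t,x)=\sup_I\,\E\Big[g(I_T,X_T)+\int_t^Tf(I_u,X_u,v(u,X_u))\,du-\sum_{t\le u<T}c_{I_{u-}I_u}\Big],
\end{equation}
where $(I_{t-},X_t)=(i,x)$. The right-hand side is a contraction on bounded continuous functions, for a supremum norm with exponential weight in time. By \eqref{stab}, it preserves a Lipschitz bound in $x$ of the form $Ce^{C(T-t)}$. Thus $v$ is well defined, bounded by $C$ and $C$-Lipschitz in $x$. It is the viscosity solution of \eqref{SVI}, by the theory of optimal switching applied to the running reward $f(i,x,v(t,x))$, see Tang and Yong (1993) or Bouchard (2009). We only use \eqref{rep} and the associated dynamic programming principle.

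The cost of an algorithm is its number of arithmetic operations and comparisons on real numbers, of uniform or Gaussian random variables drawn, and of evaluations of $b,\sigma,f,g$.

\begin{Theorem}\label{main}
For each $(m,T,L,c_0)$ there exist $\gamma>0$ and a randomized algorithm with the following property. Let $d\ge1$ and let the data satisfy {\bf (H0)}-{\bf (H1)}-{\bf (H2)}. Given $(i,x)\in\Ic\times\R^d$, $R\ge|x|+\max_j|b(j,0)|$ and $\eps\in(0,1/2]$, the algorithm returns $\hat v$ with
\[
\E\,|\hat v-v_i(0,x)|^2\le\eps^2,
\]
at an expected cost of at most $\big((d+R)/\eps\big)^\gamma$.
\end{Theorem}

Assumption {\bf (H2)} cannot be dropped.

\begin{Theorem}\label{lower}
Let $(m,T,L,c_0)=(2,1,1,1/8)$ and $d\ge3$. There exist $c_d,\eps_d>0$ such that the following holds for $\eps\le\eps_d$. Suppose a randomized algorithm approximates $v_1(0,0)$ with mean square error at most $\eps^2$ for all data satisfying {\bf (H0)}-{\bf (H1)} and $|b|\le1$. Then, for some such data, its expected number of evaluations of $g$ is at least $c_d\,\eps^{-(d-2)/2}$.
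\end{Theorem}

\begin{Remark}{\rm
The exponent $\gamma$ given by our proof is large and depends on $m$. We claim no practical efficiency. Drivers that are nonlinear in the gradient, and the more general constraints of Elie and Kharroubi (2010), are not covered.}
\end{Remark}

Until the end of Section 4, {\bf (H0)}-{\bf (H1)}-{\bf (H2)} are in force.

\subsection{Time discretization}

Let $N$ be a power of $2$, larger than a suitable constant. Set $\Delta:=T/N$ and $E:=\{0,\dots,N\}\times\Ic\times\R^d$. A point of $E$ is always written $e=(n,i,x)$, and $e^j:=(n,j,x)$. Under $\E_e$, the chain $e_l=(l,i,X_l)$, $l\ge n$, is the Euler scheme with \emph{frozen regime}:
\[
X_n=x,\qquad X_{l+1}=X_l+b(i,X_l)\Delta+\sigma(i,X_l)\sqrt\Delta\,\xi_{l+1},
\]
where the $\xi_l$ are independent standard Gaussian vectors. We write $Pu(e):=\E_e\,u(e_{n+1})$. Stopping times take values in $\{n,\dots,N\}$ and may use independent randomness drawn along the way. Estimate \eqref{stab} also holds for Euler schemes, with the same proof.

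Set $\Mc u(e):=\max_{j\in\Ic}[u(e^j)-c_{ij}]$. Define $V:=g$ at date $N$ and, at earlier dates,
\[
V=\Mc H,\qquad H:=F+PV,\qquad F(e):=\Delta\, f\big(i,x,(V(e^j))_{j\in\Ic}\big).
\]
This implicit equation has a unique solution since $L\Delta<1$. One Euler step multiplies mean square distances by at most $1+C\Delta$. By backward induction, $V$ is therefore bounded by $C$ and $C$-Lipschitz in $x$. We fix a constant $\eta_0$ such that
\[
\sup|V|+\sup|g|+N\sup|F|+LT\le\eta_0/2.
\]

The next estimate follows the approach of Gassiat et al.\ (2012). We give the argument in order to track the dimension.

\begin{Proposition}\label{disc}
Let $\varrho(x):=\sqrt d+|x|+\max_j|b(j,0)|$. Then $|v_i(n\Delta,x)-V(n,i,x)|\le C\varrho(x)\sqrt\Delta$.
\end{Proposition}

\pf We have $|b|+|\sigma|\le C\varrho$. Dynamic programming, the inequality $v_i\ge v_j-c_{ij}$ and the Lipschitz property of $v$ then give $|v_i(t,x)-v_i(t',x)|\le C\varrho(x)|t-t'|^{1/2}$.

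In \eqref{rep}, a strategy that does at least as well as never switching makes at most $C$ switches on average. Postpone each switch to the next grid date, merge simultaneous switches, and delete those postponed to $T$. By {\bf (H1)}, merging and deleting do not decrease the payoff. The regime is modified during an expected time of at most $C\Delta$. By \eqref{stab}, restricting \eqref{rep} to grid strategies thus costs at most $C\sqrt\Delta$.

For a grid strategy, the estimates leading to \eqref{stab} bound by $C\varrho(x)\sqrt\Delta$ the $L^2$ distance between $X_u$ and the Euler scheme at the preceding grid date. They also bound the mean of $\varrho$ along the Euler scheme by $C\varrho(x)$. Now $V$ is the value of the switching problem for the Euler scheme with running reward $F$. Hence the numbers $\delta_n:=\sup_{i,x}|v_i(n\Delta,x)-V(n,i,x)|/\varrho(x)$ satisfy $\delta_n\le C\sqrt\Delta+C\Delta\sum_{l\ge n}\delta_l$. Gronwall's lemma concludes.\ep

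We introduce the regret of waiting and the slacks of the constraints:
\[
a:=V-H,\qquad s_j(e):=V(e)-V(e^j)+c_{ij},\qquad s:=\min_{j\ne i}s_j,\qquad A_\tau:=\sum_{n\le l<\tau}a(e_l),
\]
with $a:=0$ at date $N$. By {\bf (H1)} and the choice of $\eta_0$,
\begin{equation}\label{compl}
\min(a,s)=0,\qquad s_j(e)+s(e^j)\ge c_0\quad(j\ne i),\qquad \E_eA_N\le\eta_0.
\end{equation}
A discrete strategy that chooses regime $j$ at $e$ incurs the regret $V(e)-H(e^j)+c_{ij}$. This equals $a(e)$ if $j=i$, and $s_j(e)+a(e^j)$ otherwise. The expected payoff of the strategy is $V$ minus its expected total regret $\Rc$. In particular, its expected number $\Nc$ of switches satisfies
\begin{equation}\label{nsw}
c_0\,\Nc\le\eta_0+\Rc.
\end{equation}

\subsection{Short time estimates}

\begin{Lemma}\label{short}
Let $n+q\le N$ and $h:=q\Delta$. Then $\E_eA_{n+q}+\E_e\max_{n\le l\le n+q}|s(e_l)-s(e)|\le C\sqrt h$.
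\end{Lemma}

\pf Let $X^*$ be the optimally controlled chain started from $e$. Since the slacks are nonnegative, $V(e)\le Ch+\E\,V(n+q,i,X^*_{n+q})$. By \eqref{stab}, this is at most $C\sqrt h+\E_eV(e_{n+q})$. The bound on $\E_eA_{n+q}$ follows from
\[
V(e_{l+1})-V(e_l)=\big[V(e_{l+1})-PV(e_l)\big]-F(e_l)-a(e_l).
\]
The bracket has conditional variance at most $C\Delta$, by the Gaussian Poincar\'e inequality and $\|\sigma\|\le L$. Doob's inequality gives $\E_e\max_l|V(e_l)-V(e)|\le C\sqrt h$. We apply this to the chain started from $e^k$ and compare the two chains by \eqref{stab}. This yields $\E_e\max_l|V(e_l^k)-V(e^k)|\le C\sqrt h$ for every $k$, which bounds the variation of $s$.\ep

The next lemma is the only place where {\bf (H2)} is used. It says that a function which is almost harmonic for regime $j$ is almost a martingale, for a short time, under regime $i$ too.

\begin{Lemma}\label{transfer}
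Let $w:E\to[-1,1]$ vanish at date $N$ and satisfy $|w-Pw|\le\Delta$ on $\{n<N,\ s\ge c_0/2\}$. Suppose $j\ne i$ and $s_j(e)\le c_0/4$. If $h\in[\Delta,T]$ and $\tau$ is a stopping time with $(\tau-n)\Delta\le h$, then
\[
|\E_e\,w(e_\tau^j)-w(e^j)|\le Ch^{1/4}.
\]
\end{Lemma}

\pf Consider a chain $(e'_l)$ started from a point $e'$ with $s(e')\ge5c_0/8$. By Lemma \ref{short}, it reaches $\{s<c_0/2\}$ within time $h'$ with probability at most $C\sqrt{h'}$. Optional stopping gives
\begin{equation}\label{own}
|\E_{e'}w(e'_{\tau'})-w(e')|\le C\sqrt{h'}
\end{equation}
for every stopping time $\tau'$ of duration at most $h'$. By \eqref{compl}, $s(e^j)\ge3c_0/4$, so \eqref{own} applies to $e'=e^j$.

Under {\bf (H2)}(b), shifting each $\xi_{l+1}$ by an adapted vector of norm at most $L\sqrt\Delta$ turns the chain of regime $i$ into that of regime $j$. Over time $h$, this change of measure has relative entropy at most $L^2h/2$. Pinsker's inequality and \eqref{own} give the result.

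Suppose now {\bf (H2)}(a). We first claim that, after $q$ steps in regime $j$, the laws of the chains started from $x$ and $y$ are at total variation distance at most $C|x-y|/\sqrt{q\Delta}$. We use a discrete form of the coupling by change of measure, see Wang (2011). Let $X$ start from $x$. Let $Y$ start from $y$, with the same noise and with the extra displacement $(X_l-Y_l)/(q-l)$ at steps $l=0,\dots,q-2$. Then
\[
\E|X_{l+1}-Y_{l+1}|^2\le\Big(1-\frac1{q-l}\Big)^2(1+C\Delta)\,\E|X_l-Y_l|^2,
\]
so that $\E|X_l-Y_l|^2\le C|x-y|^2(q-l)^2/q^2$ for $l<q$. Compare the sequence $(Y_0,\dots,Y_{q-1},X_q)$ with the true chain started from $y$. All the transitions are Gaussian, with covariances between $\Delta L^{-2}$ and $\Delta L^2$ times the identity. At step $l$, the means differ by at most $C|X_l-Y_l|/(q-l)$. The covariances differ only at the last step, by at most $C\Delta|X_{q-1}-Y_{q-1}|$ in Frobenius norm. The relative entropy is therefore at most
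\[
C\sum_{l<q}\frac{\E|X_l-Y_l|^2}{\Delta(q-l)^2}\le C\,\frac{|x-y|^2}{q\Delta},
\]
and Pinsker's inequality proves the claim.

We deduce that, whenever $s(l,j,x)\ge11c_0/16$,
\begin{equation}\label{holder}
|w(l,j,x)-w(l,j,y)|\le C(|x-y|+\Delta)^{1/2},\qquad y\in\R^d.
\end{equation}
Indeed, $w$ is bounded, so we may suppose $|x-y|$ positive and so small that $s(l,j,y)\ge5c_0/8$. Take $q:=\lceil|x-y|/\Delta\rceil$ and apply \eqref{own} at both points with $\tau'=(l+q)\wedge N$. If $l+q<N$, the claim gives \eqref{holder}. Otherwise it follows because $w$ vanishes at date $N$.

Finally, drive the chain $(e'_l)$ started from $e^j$ by the same noise as $(e_l)$. By Lemma \ref{short}, $s(e'_\tau)\ge11c_0/16$ outside an event of probability at most $C\sqrt h$. Then \eqref{holder} and \eqref{stab} give $\E|w(e_\tau^j)-w(e'_\tau)|\le Ch^{1/4}$, and \eqref{own} concludes.\ep

\section{Random selection of the switching dates}

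All the procedures below take a point of $E$ as input, and each call uses fresh randomness. We count an Euler step as one operation, which hides a factor $Cd^2$.

An \emph{estimator} $\hat u$ of a function $u$ has error $\err(\hat u):=\sup_e(\E|\hat u(e)-u(e)|^2)^{1/2}$. Its cost is the supremum over $e$ of the expected cost of a call. Estimators of $V$ return $g$ at date $N$. For such an estimator we set
\[
F[\hat u](e):=\Delta\,\E f\big(i,x,(\hat u(e^j))_{j\in\Ic}\big),\qquad\mbox{so that}\quad|F[\hat u]-F|\le\sqrt m\,L\Delta\,\err(\hat u).
\]

\subsection{Tests}

A \emph{test} is a procedure that accepts or rejects a point $e$ with $n<N$. We denote both the test and its acceptance probability by $\pi$, and the expected cost of a call at $e$ by $\kk_\pi(e)$. Both functions vanish at date $N$. When the test is run along the chain, $\tau_\pi$ is the first accepted date $\ge n$ and $\tau_\pi^+$ is the first accepted date $>n$. They equal $N$ if there is no such date.

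The \emph{loss} of a test is $\lambda(\pi):=\sup D_\pi$, where
\[
D_\pi(e):=\inf_\tau\,\E_e\big[A_\tau+s(e_\tau){\bf 1}_{\tau<N}\big]
\]
and $\tau$ ranges over the stopping times whose value is an accepted date or $N$. The function $D_\pi$ vanishes at date $N$ and solves
\[
D_\pi=\pi\min(s,a+PD_\pi)+(1-\pi)(a+PD_\pi).
\]
This equation shows that the infimum is unchanged if $\tau$ may also use the internal variables of the calls already made. Moreover $\lambda(\pi)\le\eta_0$, and the loss does not increase when $\pi$ increases. We have
\begin{equation}\label{lossfacts}
(1-\pi(e))\,a(e)\le\E_eA_{\tau_\pi}\le\lambda(\pi).
\end{equation}
Since $\min(a,s)=0$, the optimal rule stops before $N$ only at points where $s\le\lambda(\pi)$.

To measure the number of accepted dates and the cost of finding them, we set, for $\varphi\ge0$ and $\eta>0$,
\[
\|\varphi\|_\eta:=\sup_{e}\,\sup_{\tau}\ \frac{\E_e\sum_{n\le l\le\tau}\varphi(e_l)}{1+\E_eA_\tau/\eta},
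\]
where $\tau$ ranges over all stopping times. This quantity is nondecreasing in $\eta$, and $\sup\varphi\le\|\varphi\|_\eta$.

We call $\pi$ \emph{$\eta$-prompt} if $\E_eA_{\tau_\pi}\le\eta$ and $\E_eA_{\tau_\pi}^2\le3\eta^2$ for all $e$. The \emph{double} of $\pi$ calls $\pi$ twice and accepts if either call does.

\begin{Lemma}\label{double}
If $\E_eA_{\tau_\pi}\le\eta$ for all $e$, then the double of $\pi$ is $\eta$-prompt.
\end{Lemma}

\pf Let $\tau\le\tau_\pi$ be the first date accepted by the double, or $N$. Since $(1-\pi)a\le\eta$,
\[
\E_e\sum_{l<\tau}a^2(e_l)=\E_e\sum_{l\le\tau}\big[(1-\pi)^2a^2\big](e_l)\le\eta\,\E_e\sum_{l\le\tau_\pi}\big[(1-\pi)a\big](e_l)=\eta\,\E_eA_{\tau_\pi}\le\eta^2.
\]
By the Markov property, the cross terms of $A_\tau^2$ have mean at most $2\eta^2$.\ep

\subsection{Approximations and control variates}

The following object is the one that we improve by induction.

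\begin{Definition}
Let $0<\eta\le\eta_0$. An $\eta$-approximation is a triple $(\ell,\hat V,\hat\Gamma)$ with the following properties.
\begin{enumerate}[(i)]
\setlength\itemsep{0pt}
\item $\ell$ is an $\eta$-prompt test, $\|\ell\|_\eta\le32$, and $\ell\le4/N$ on $\{s\ge c_0/2\}$.
\item $\hat V$ is an estimator of $V$ with error at most $\eta$. We set $U:=\E\hat V$ and $G:=F[\hat V]$.
\item $\hat\Gamma$ is an unbiased estimator, with variance at most $\eta^2$, of the function $\Gamma$ defined by
\[
\Gamma=G+PQ,\qquad Q=\ell U+(1-\ell)\Gamma\ \mbox{ before date }N,\qquad Q=g\ \mbox{ at date }N.
\]
\end{enumerate}
Its cost $\K$ is the sum of $N$, of $\|\kk_\ell\|_\eta$, and of the costs of $\hat V$ and $\hat\Gamma$.
\end{Definition}

We fix an $\eta$-approximation for the rest of this section and set $w:=V-Q$. Then
\begin{equation}\label{weq}
w=\ell(V-U)+(1-\ell)(V-\Gamma),\qquad V-\Gamma=a+(F-G)+Pw.
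\end{equation}
It follows that $w(e)=\E_e[A_{\tau_\ell}+\sum_{l<\tau_\ell}(F-G)(e_l)+(V-U)(e_{\tau_\ell})]$. Hence there is a constant $\kappa\ge1$ such that
\begin{equation}\label{wbound}
|w|\le\kappa\eta,\qquad|H-\Gamma|\le\kappa\eta,\qquad|w-Pw|\le\kappa\eta\Delta\ \mbox{ on }\{n<N,\ s\ge c_0/2\}.
\end{equation}
For the last bound, we used that $a=0$ and $\ell\le4/N$ on this set. Thus Lemma \ref{transfer} applies to $w/(\kappa\eta)$.

Let $\hat Q$ call $\ell$, and return $\hat V$ if $\ell$ accepts and $\hat\Gamma$ otherwise. At date $N$ it returns $g$. It is unbiased for $Q$. Promptness gives $(1-\ell)a^2\le3\eta^2$, so
\begin{equation}\label{Qhat}
\E|\hat Q(e)-V(e)|^2\le C\eta^2.
\end{equation}

\begin{Lemma}\label{cv}
Let $\pi$ be an $\eta$-prompt test and $\rho:=\tau_\pi^+$. Let $\hat u,\hat u'$ be estimators of $V$ with errors at most $\eta'$ and costs at most $\K'$. Then the function
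\[
e\longmapsto\E_e\Big[\sum_{n\le l<\rho}F[\hat u'](e_l)+\hat u(e_\rho)\Big]
\]
has an unbiased estimator with standard deviation at most $C(\eta+\eta')$ and cost at most $C(\K+\K'+\|\kk_\pi\|_\eta)$.
\end{Lemma}

\pf Set $\alpha:=Q-\Gamma=\ell(U-\Gamma)$. Optional stopping gives
\[
\Gamma(e)=\E_e\Big[\sum_{n\le l<\rho}G(e_l)+\sum_{n<l<\rho}\alpha(e_l)+Q(e_\rho)\Big].
\]
The function to be estimated is therefore
\[
\Gamma(e)+\E_e\Big[\hat u(e_\rho)-Q(e_\rho)-\sum_{n<l<\rho}\alpha(e_l)+\sum_{n\le l<\rho}\big(F[\hat u']-G\big)(e_l)\Big].
\]
Simulate one path up to $\rho$ and replace $\Gamma,Q$ by $\hat\Gamma,\hat Q$. Replace $\alpha$ by the estimator $\hat\alpha$ that calls $\ell$, and returns $\hat V-\hat\Gamma$ if $\ell$ accepts and $0$ otherwise. For the last sum, draw $l$ uniformly in $\{0,\dots,N-1\}$. If $n\le l<\rho$, return $T$ times the difference between the values of $f$ computed at $e_l$ with $\hat u'$ and with $\hat V$. Otherwise return $0$.

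This estimator is unbiased. The cost bound follows from the promptness of $\pi$, applied at $e_{n+1}$. In view of \eqref{Qhat}, only the variance of the sum of the $\hat\alpha(e_l)$ needs attention. We have $|\hat\alpha|\le a+\zeta$, where $\zeta:=|\hat V-V|+|\hat\Gamma-H|$ if $\ell$ accepts and $\zeta:=0$ otherwise. The sum of the $a(e_l)$ has second moment at most $3\eta^2$. Given the path and $\rho$, the variables $\zeta(e_l)$ are independent, with $\E\zeta\le C\eta\ell$ and $\E\zeta^2\le C\eta^2\ell$. Their sum thus has second moment at most $C\eta^2\,\E[\Lambda+\Lambda^2]$, where $\Lambda:=\sum_{n<l<\rho}\ell(e_l)$. From every starting point, $\sum_{l\le\tau_\pi}\ell(e_l)$ has mean at most $64$. The Markov property gives $\E\Lambda^2\le2\cdot64^2$.\ep

\subsection{Thinning a test}

We come to the main step. The number of dates kept by the new test does not depend on the number kept by the old one, and the additional loss can be made much smaller than $\eta$.

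\begin{Proposition}\label{thin}
Let $\pi$ be a test with $\lambda(\pi)\le\min(\eta,c_0/4)$ and $\|\pi\|_\eta\le\nu$, where $\nu\ge1$. Let $r$ be an integer, larger than a suitable constant, such that $r^4$ divides $N$. Then there exists a test $\pi'\le\pi$ such that
\[
\|\pi'\|_\eta\le Cr^6,\qquad\|\kk_{\pi'}\|_\eta\le C(\nu r)^4\big(\|\kk_\pi\|_\eta+\K\big),\qquad\lambda(\pi')\le\lambda(\pi)+C\eta/r.
\]
\end{Proposition}

\pf {\bf Step 1. Construction.} For $j\ne i$, set
\begin{equation}\label{ydef}
y_j(e):=Q(e^j)-c_{ij}-\Gamma(e)=(V-\Gamma)(e)-w(e^j)-s_j(e).
\end{equation}
By \eqref{wbound},
\begin{equation}\label{yb}
|y_j-(a-s_j)|\le2\kappa\eta.
\end{equation}
Averaging $C(\nu r)^2$ calls to $\hat Q$ and $\hat\Gamma$ gives an estimator $\hat y_j$ of $y_j$ with error at most $\eta/(\nu r)$. Set $\kappa':=2\kappa+2$.

To \emph{label} a point $e$, call $\pi$. If it rejects, $e$ receives no label. If it accepts, compute $\hat y_j(e)$ for all $j\ne i$. For each $j$ with $|\hat y_j(e)|\le\kappa'\eta$, the point receives the label $(j,\lfloor r\hat y_j(e)/\eta\rfloor)$. There are at most $Cr$ possible labels.

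Along a path, a date is a \emph{cut} if it is a multiple of $N/r^4$ or is accepted by $\ell$. Let $\rho$ be the first cut after $n$. A \emph{continuation} of $e$ is a path simulated from $e$ up to $\rho$, in which the dates strictly between $n$ and $\rho$ are labelled. For a label $\iota$, let $p_\iota(e)$ be the probability that $\iota$ does not appear in a continuation of $e$.

The test $\pi'$ first labels $e$, and rejects if $\pi$ has rejected. Otherwise it simulates $r$ independent continuations of $e$. A label of $e$ is \emph{confirmed} if it is absent from at least one of them. The test accepts if some label is confirmed, or if $\hat y_j(e)>\kappa'\eta$ for some $j$.

\medskip\noindent{\bf Step 2. Cost.} Since $\ell$ is $\eta$-prompt, we have $\E_e\sum_{n<l<\rho}a(e_l)\le\eta$. On average, a continuation therefore contains at most $2\nu$ dates accepted by $\pi$, and it costs at most $C(\|\kk_\pi\|_\eta+\nu(\nu r)^2\K)$. Consequently
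\[
\kk_{\pi'}\le C\kk_\pi+Cr\big(\|\kk_\pi\|_\eta+\nu^3r^2\K\big)\,\pi,
\]
which gives the bound on $\|\kk_{\pi'}\|_\eta$.

\medskip\noindent{\bf Step 3. Number of accepted dates.} By \eqref{yb}, $\hat y_j>\kappa'\eta$ implies $a+|\hat y_j-y_j|\ge\eta$. The probability of accepting for this reason is at most $1\wedge m(a/\eta+\pi/\nu)$. This function has $\|.\|_\eta$ at most $C$.

Let $\pi_\iota(e)$ be the probability that $e$ receives $\iota$. The probability that it receives and confirms $\iota$ is at most $r\pi_\iota p_\iota$. Given a stopping time $\tau$, generate cuts and labels along the whole path with additional independent randomness. Then $\E_e\sum_{l\le\tau}(\pi_\iota p_\iota)(e_l)$ is the expected number of dates $l\le\tau$ that receive $\iota$ and are the last to do so before the next cut. Each interval between cuts, closed on the left, contains at most one such date. Hence
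\[
\E_e\sum_{l\le\tau}(\pi_\iota p_\iota)(e_l)\le r^4+\E_e\sum_{l\le\tau}\ell(e_l),
\]
and $\|\pi_\iota p_\iota\|_\eta\le r^4+32$. Summing over the labels gives $\|\pi'\|_\eta\le Cr^6$.

\medskip\noindent{\bf Step 4. A stopping rule for $\pi'$.} Write $\lambda':=\lambda(\pi')$. Each call to $\pi'$ contains a call to $\pi$, so we may follow the optimal rule for $D_\pi$ until it asks to stop. Suppose it does so at a point $e$ with $n<N$. Then $s(e)=s_j(e)\le\min(\eta,c_0/4)$ for some $j\ne i$. We condition on the past, including the acceptance of $e$ by $\pi$. We claim that we can go on from $e$, stopping only at $N$ or at a date accepted by $\pi'$, with an expected further cost of at most
\begin{equation}\label{goal}
s_j(e)+C(\eta+\lambda')/r.
\end{equation}
This gives $\lambda'\le\lambda(\pi)+C(\eta+\lambda')/r$. For $r\ge2C$ we deduce first $\lambda'\le3\eta$, and then the announced bound.

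Let $\hat y$ be the value of $\hat y_j(e)$ computed by $\pi'$. If $\hat y>\kappa'\eta$, then $e$ is accepted and we stop at cost $s_j(e)$.

If $\hat y<-\kappa'\eta$, we wait one step and then use the optimal rule for $D_{\pi'}$, at a cost of at most $a(e)+\lambda'$. By \eqref{yb}, this case requires $|\hat y-y_j(e)|\ge a(e)+\eta$. Its probability is at most $\eta/[r(a(e)+\eta)]$, so its contribution is at most $(\eta+\lambda')/r$.

In the remaining case, $e$ receives a label $\iota$ with first component $j$, and we also condition on $\hat y$. At each later date, we first determine by an independent call to $\ell$ whether it is the cut $\rho$, and only then call $\pi'$. We stop at the first date of $[n,\rho)$ at which $\iota$ is received and confirmed. Let $S$ be the event that there is such a date. Outside $S$, we use the optimal rule for $D_{\pi'}$ from $e_\rho$. Let $\tau$ be the stopping date on $S$, and $\tau:=\rho$ outside $S$.

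Let $S_l$ be the event that $l<\rho$, that $l$ receives $\iota$, and that $\iota$ was not confirmed earlier. Write $p_l:=p_\iota(e_l)$. We decompose $S^c$ according to the last date of $[n,\rho)$ that receives $\iota$. Since $rp(1-p)^r\le1-(1-p)^r$ for $p\in[0,1]$,
\begin{equation}\label{fail}
\mathbb P(S^c)=\E\sum_l{\bf 1}_{S_l}(1-p_l)^rp_l\le\frac1r\,\E\sum_l{\bf 1}_{S_l}\big[1-(1-p_l)^r\big]=\frac{\mathbb P(S)}r\le\frac1r.
\end{equation}

\medskip\noindent{\bf Step 5. Cost of the postponement.} Set $Y_l:=A_l+(V-\Gamma)(e_l)$ for $n\le l<\rho$. Set $Y_\rho:=A_\rho+w(e_\rho)$ if $\rho$ is a multiple of $N/r^4$, and $Y_\rho:=A_\rho+(V-U)(e_\rho)$ otherwise. By \eqref{weq}, the increment $Y_{l+1}-Y_l$ has conditional mean $(G-F)(e_l)$, which is at most $C\eta\Delta$. We apply optional stopping to $Y$, and Lemma \ref{transfer} with $h=T/r^4$. Together with \eqref{ydef}, this gives
\begin{equation}\label{mart}
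\E\big[Y_\tau-w(e_\tau^j)\big]\le s_j(e)+y_j(e)+C\eta/r.
\end{equation}

Let $\Xi$ be the sum of the errors $|\hat y_j-y_j|$ over the dates of $[n,\rho)$ accepted by $\pi$. On $S$, the dates $n$ and $\tau$ have the same label, so $y_j(e_\tau)\ge\hat y-\eta/r-\Xi$. By \eqref{ydef}, the cost is then at most
\[
A_\tau+s_j(e_\tau)=Y_\tau-w(e_\tau^j)-y_j(e_\tau)\le Y_\tau-w(e_\tau^j)-\hat y+\eta/r+\Xi.
\]
Outside $S$, the expected cost given the past at $\rho$ is at most
\[
A_\rho+\lambda'\le Y_\tau-w(e_\tau^j)-\hat y+(2\kappa+\kappa')\eta+\lambda'.
\]
We also have $y_j(e)-\hat y\le\Xi$. By \eqref{fail} and \eqref{mart}, the expected cost given $\hat y$ is thus at most $s_j(e)+C(\eta+\lambda')/r+2\,\E[\Xi\,|\,\hat y]$. Finally, Step 2 gives $\E\,\Xi\le(1+2\nu)\eta/(\nu r)\le3\eta/r$. Averaging over $\hat y$ proves \eqref{goal}.\ep

\section{The algorithm and its cost}

\subsection{Switching problems with few dates}

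Let $\pi$ be a test and $\tilde G$ a bounded running reward. In the \emph{restricted problem}, the controller calls $\pi$ at the current point at each date, and may switch only if it accepts. Let $H^{\tilde G}$ be the value of this problem when no switch is allowed at the initial date. It satisfies $H^{\tilde G}=\Bc H^{\tilde G}$, where
\[
\Bc u(e):=\E_e\Big[\sum_{n\le l<\tau_\pi^+}\tilde G(e_l)+\Mc u(e_{\tau_\pi^+})\Big]
\]
and $\Mc u$ is read as $g$ at date $N$.

\begin{Lemma}\label{few}
Suppose we are given an $\eta$-approximation of cost $\K$, and an $\eta$-prompt test $\pi$ with $\lambda(\pi)\le\min(\eta,c_0/4)$ and $\|\pi\|_\eta\le\nu$. Let $\theta\in(0,1]$. Then there exist an estimator $\hat V'$ of $V$ and an estimator $\hat H'$ of $H':=H^{G'}$, where $G':=F[\hat V']$, such that
\begin{equation}\label{fewb}
\err(\hat V')+N\sup|G'-F|+\sup|H'-H|\le C\big(\lambda(\pi)+\theta\eta\big),\qquad\err(\hat H')\le\theta\eta.
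\end{equation}
Their costs are at most $C_{\nu,\theta}(\K+\|\kk_\pi\|_\eta)$, where $C_{\nu,\theta}$ depends only on $(\nu,\theta)$ and $(m,T,L,c_0)$.
\end{Lemma}

\pf {\bf Step 1. Effect of the restriction.} Consider the strategy that follows the optimal rule for $D_\pi$, switches to a regime $j$ with $s_j=s$, and starts again at the next date. At each switch $s_j\le c_0/4$, so $a(e^j)=0$ by \eqref{compl}. Its regret thus satisfies $\Rc\le\lambda(\pi)(1+\Nc)$, and \eqref{nsw} gives $\Nc\le C$. Hence $H-C\lambda(\pi)\le H^F\le H$, and
\begin{equation}\label{HG}
|H^{\tilde G}-H|(e)\le C\lambda(\pi)+\sum_{n\le l<N}\sup|\tilde G-F|(l,.,.).
\end{equation}

\medskip\noindent{\bf Step 2. Nested simulation.} Let $\tilde G=F[\hat u]$, where $\hat u$ is an estimator of $V$ with error at most $C\eta$ and cost $\K'$. By \eqref{HG}, an optimal strategy for $H^{\tilde G}$ has regret $\Rc\le C\eta$ after the initial date, and so $\Nc\le C$. We apply the definition of $\|\pi\|_\eta$ to each sojourn in a regime. The expected number of accepted dates met by this strategy is then at most
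\[
\nu(1+\Nc+\Rc/\eta)\le C\nu.
\]
By \eqref{wbound} and \eqref{HG}, there is a constant $C_1$ such that $u_0:=\Gamma-C_1\eta$ satisfies $0\le H^{\tilde G}-u_0\le2C_1\eta$. Set $u_q:=\Bc^qu_0$. We have
\[
0\le H^{\tilde G}-u_q\le2C_1\eta\,\min(1,C\nu/q).
\]
The first inequality is the monotonicity of $\Bc$. The second follows from Markov's inequality, by using the optimal strategy up to its $q$-th accepted date. We fix a depth $q_*$, depending on $(\nu,\theta)$, for which the right-hand side is at most $\theta\eta/2$.

Let $\hat u_0$ be the average of $M$ calls to $\hat\Gamma-C_1\eta$. Let $\hat u_{q+1}$ be the average of $M$ calls to the estimator of Lemma \ref{cv}, with terminal term $\Mc\hat u_q$ and running reward $F[\hat u]$. Since $|\Mc u_q-V|\le C\eta$, the errors of the $\hat u_q$ as estimators of the $u_q$ satisfy
\[
\err(\hat u_0)\le\frac\eta{\sqrt M},\qquad\err(\hat u_{q+1})\le\sqrt m\,\err(\hat u_q)+C\,\frac{\eta+\err(\hat u_q)}{\sqrt M}.
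\]
For $M$ large enough in terms of $(\nu,\theta)$, $\hat u_{q_*}$ estimates $H^{\tilde G}$ with error at most $\theta\eta$. Its cost is at most $C_{\nu,\theta}(\K+\K'+\|\kk_\pi\|_\eta)$. We denote it by $\hat H[\hat u]$.

\medskip\noindent{\bf Step 3. Picard iteration.} Set $\hat V^0:=\hat V$ and $\hat V^{p+1}:=\Mc\hat H[\hat V^p]$. Let $\delta_p(n)$ be the error of $\hat V^p$ over the points of date $n$. By \eqref{HG},
\[
\delta_{p+1}(n)\le\sqrt m\,\theta\eta+C\lambda(\pi)+\sqrt m\,L\Delta\sum_{n\le l<N}\delta_p(l).
\]
For $4\sqrt mL\Delta\le1$, the last term defines an operator of norm at most $1/2$ for the supremum norm with weight $\exp(-4\sqrt mL(T-n\Delta))$. Hence $\err(\hat V^p)\le C(\theta\eta+\lambda(\pi)+2^{-p}\eta)$, with a constant that does not involve those of Step 2. In particular, Step 2 applies at every iteration. We take $\hat V':=\hat V^p$ with $2^{-p}\le\theta$, and $\hat H':=\hat H[\hat V']$.\ep

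\subsection{Halving the error}

We now return to a test of size $32$, whatever the value of $\nu$. This prevents the constants from growing along the induction.

\begin{Proposition}\label{halve}
There is a constant $\beta\le\min(1/30,c_0/(4\eta_0))$ with the following property. Suppose we are given an $\eta$-approximation of cost $\K$, a number $\nu\ge1$, and an $\eta$-prompt test $\pi$ such that
\[
\lambda(\pi)\le\beta\eta,\qquad\|\pi\|_\eta\le\nu,\qquad\pi\le2/N\ \mbox{ on }\{s\ge c_0/2\}.
\]
Then there exists an $\eta/2$-approximation of cost at most $C_\nu(\K+\|\kk_\pi\|_\eta)$, where $C_\nu$ depends only on $\nu$ and $(m,T,L,c_0)$.
\end{Proposition}

\pf Set $\delta:=\eta/30$ and apply Lemma \ref{few} with $\theta:=\beta/((\sqrt m+1)\nu)$. For $\beta$ small enough, independently of $\nu$, the sum of the three terms in \eqref{fewb} is at most $\delta$. Set
\[
a':=\Mc H'-H',\qquad V':=H'+\pi a'\ \mbox{ before date }N,\qquad V':=g\ \mbox{ at date }N.
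\]
Then $H'=G'+PV'$ and $|a'-a|\le2\delta$. By \eqref{lossfacts}, $(1-\pi)a\le\delta$. Hence $(1-\pi)a'\le3\delta$ and $|V-V'|\le4\delta$. Since $(V-V')-P(V-V')=a-\pi a'+F-G'$, every stopping time $\tau$ satisfies
\begin{equation}\label{clock}
\Big|\E_eA_\tau-\E_e\sum_{l<\tau}(\pi a')(e_l)\Big|\le9\delta.
\end{equation}

The estimator $\hat a:=(\Mc\hat H'-\hat H')^+$ satisfies $\E|\hat a-a'|\le\delta/\nu$. Let $\mu$ be the test that calls $\pi$ and, if $\pi$ accepts, accepts with probability $\hat a/(\delta+\hat a)$. Then $\mu=\pi z$, where $z:=\E[\hat a/(\delta+\hat a)]$ satisfies
\[
z\le a'/\delta+1/\nu,\qquad(1-z)a'\le\delta z+\delta/\nu.
\]
The first inequality and \eqref{clock} give
\[
\E_e\sum_{l\le\tau}\mu(e_l)\le1+\big(9+\E_eA_\tau/\delta\big)+\big(1+\E_eA_\tau/\eta\big)=11+31\,\E_eA_\tau/\eta.
\]
Thus $\|\mu\|_{\eta/2}\le16$. The second inequality gives
\[
(1-\mu)\pi a'=\pi\big[(1-z)a'+z(1-\pi)a'\big]\le4\delta\mu+\delta\pi/\nu.
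\]
We have $\E_e\sum_{l\le\tau_\mu}\mu(e_l)\le1$. Using \eqref{clock} again,
\[
\E_eA_{\tau_\mu}\le9\delta+\E_e\sum_{l\le\tau_\mu}\big[(1-\mu)\pi a'\big](e_l)\le13\delta+\delta\big(1+\E_eA_{\tau_\mu}/\eta\big).
\]
Therefore $\E_eA_{\tau_\mu}\le15\delta=\eta/2$.

Let $\ell'$ be the double of $\mu$. It is $\eta/2$-prompt by Lemma \ref{double}. It satisfies $\|\ell'\|_{\eta/2}\le32$, $\ell'\le2\pi$ and $\|\kk_{\ell'}\|_\eta\le C_\nu(\K+\|\kk_\pi\|_\eta)$. The function $\Gamma'$ attached to the pair $(\ell',\hat V')$ is exactly the function of Lemma \ref{cv} for the test $\ell'$ and $\hat u=\hat u'=\hat V'$. Averaging a constant number of calls to that estimator gives an unbiased $\hat\Gamma'$ with variance at most $\eta^2/4$. Then $(\ell',\hat V',\hat\Gamma')$ is the required approximation.\ep

\subsection{Proof of Theorem \ref{main}}

Set $\eta_k:=2^{-k}\eta_0$, and let $\bar k\ge1$ be the least integer with $\eta_{\bar k}\le\eps/2$. Let $r_*$ be a large constant power of $2$, chosen below. Let $N$ be the least power of $2$ such that $N\ge r_*^42^{16\bar k}$ and the bound of Proposition \ref{disc}, with $\sqrt d+R$ in place of $\varrho(x)$, is at most $\eps/2$. Then $2^{\bar k}$ and $N$ are at most $((d+R)/\eps)^C$. We construct an $\eta_k$-approximation, of cost $\K_k$, for each $k\le\bar k$.

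\medskip\noindent{\bf Step 1. Initialization.} Take $\ell=0$, and $\hat V=0$ before date $N$. Let $\hat\Gamma$ be the payoff of one simulated path without switching, for the running reward $\Delta f(i,x,0)$. By \eqref{compl} and Lemma \ref{double}, this is an $\eta_0$-approximation, and $\K_0\le CN$.

Let $M$ be a constant power of $2$, and let $\pi$ accept exactly the multiples of $N/M$. Consider the rule that waits until $s=0$ and stops at the first accepted date from then on. By Lemma \ref{short}, it shows that $\lambda(\pi)\le C/\sqrt M$. This test is its own double, so it is $\eta_0$-prompt, and $\|\pi\|_{\eta_0}\le M$. For suitable constants $M$ and $\theta$, Lemma \ref{few} provides an estimator of $V$, and hence of $s$, with error at most $c_0/10$ and cost at most $CN$.

Let $\pi_*$ accept when the median of $C\log N$ calls to this estimator of $s$ is at most $c_0/4$. By the inequalities of Chebyshev and Hoeffding,
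\[
\pi_*\ge1-1/N\ \mbox{ on }\{n<N,\ s=0\},\qquad\pi_*\le1/N\ \mbox{ on }\{s\ge c_0/2\}.
\]
Consider the rule that stops at the first zero of $s$ if it is accepted, and at $N$ otherwise. It shows that $\lambda(\pi_*)\le\eta_0/N$. Moreover $\|\pi_*\|_{\eta_0}\le N$ and $\|\kk_{\pi_*}\|_{\eta_0}\le CN^3$.

\medskip\noindent{\bf Step 2. Induction.} Let $1\le k\le\bar k$, and suppose the approximations of levels $0,\dots,k-1$ are constructed. Let $\bar p\ge0$ be the least integer with $2^{\bar p}\ge k$. Starting from $\pi_{\bar p+1}:=\pi_*$, we define $\pi_p$ for $p=\bar p,\dots,0$. To do so, we apply Proposition \ref{thin} to $\pi_{p+1}$, with the approximation of level $k_p$ and the parameter $r_p$ given by
\[
k_p:=(k-2^p)^+,\qquad r_p:=r_*4^{2^p}.
\]
Since $2^{\bar p}\le2k$, each $r_p^4$ divides $N$. The accuracies $\eta_{k_p}$ decrease as $p$ decreases. We may therefore take $\nu=N$ at the first application, and $\nu=Cr_{p+1}^6$ at the others. At every stage the loss is at most
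\[
\frac{\eta_0}N+C\sum_p\frac{\eta_{k_p}}{r_p}\le\frac{\eta_k}{r_*}\Big(1+C\sum_{p\ge0}2^{-2^p}\Big).
\]
We choose $r_*$ so large that this is at most $\beta\eta_{k-1}$, and that all the earlier lower bounds on $r$ and $N$ hold. Each application of Proposition \ref{thin} is then legitimate.

We have $k_0=k-1$, $r_0=4r_*$ and $\pi_0\le\pi_*$. By \eqref{lossfacts} and Lemma \ref{double}, the double of $\pi_0$ satisfies the assumptions of Proposition \ref{halve} with $\eta=\eta_{k-1}$ and with $\nu=Cr_0^6$, which is a constant. This yields the approximation of level $k$.

\medskip\noindent{\bf Step 3. Cost.} Set $\K'_p:=\|\kk_{\pi_p}\|_{\eta_{k_p}}$. Since $k_{\bar p}=0$, Propositions \ref{thin} and \ref{halve} give
\[
\K'_{\bar p}\le CN^8,\qquad\K'_p\le2^{C2^p}\big(\K'_{p+1}+\K_{k-2^p}\big)\quad(p<\bar p),\qquad\K_k\le C(\K_{k-1}+\K'_0).
\]
Now $\sum_{p'\le p}2^{p'}<2^{p+1}$ and $2^{\bar p}\le2k$. Hence there is a constant $C_2$ such that
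\[
\K_k\le2^{C_2k}N^8+\sum_{p:\,2^p<k}2^{C_22^p}\,\K_{k-2^p},\qquad1\le k\le\bar k.
\]
Since $4^{-k}+\sum_{p\ge0}4^{-2^p}<1$, induction gives $\K_k\le2^{(C_2+2)k}N^8$ for $k\ge1$.

The algorithm returns $\hat V(0,i,x)$, where $\hat V$ is the estimator of level $\bar k$. By Proposition \ref{disc}, its root mean square error is at most $\eps$. Its expected cost is at most $Cd^2\K_{\bar k}\le((d+R)/\eps)^\gamma$ for a constant $\gamma$.\ep

\section{Degenerate volatilities depending on the regime}

We prove Theorem \ref{lower} by the classical method of bumps with disjoint supports, see Novak (1988). Without {\bf (H2)}, a short delay in a switch can be recorded in the state for ever, and the terminal reward can depend on this record. In this section, constants depend on $d$.

\medskip\noindent{\bf Step 1. A reference problem.} Let $J_1,\dots,J_{d-2}$ be nonempty open subintervals of $(0,1/2)$ with disjoint closures. Let $\chi_k$ be the distance to the complement of $J_k$. The state $(\Theta,Z,q_1,\dots,q_{d-2})$ starts from $0$ in regime $1$ and follows
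\[
d\Theta=dt,\qquad dZ=dW^0,\qquad dq_k={\bf 1}_{I=1}\,\chi_k(\Theta)\,dW^k,
\]
with independent Brownian motions $W^k$. The running reward is $\phi(Z)$ in regime $1$ and $-\phi(Z)$ in regime $2$, where $\phi(z):=(-1)\vee z\wedge1$. We take $c_{12}=c_{21}=1/8$ and $g=0$. Then {\bf (H0)}-{\bf (H1)} hold and $v$ depends only on $(t,z)$. The optimal strategy $I^*$ switches as soon as the constraint is binding, and its expected number of switches is finite.

The function $u:=v_1-v_2+1/8$ takes values in $[0,1/4]$. Let $t\le1/2$ and $z\le-2$, and start $Z$ from $z$ at time $t$. Until $u$ vanishes, $v_1+\int\phi(Z)$ is a martingale, while $v_2-\int\phi(Z)$ is a supermartingale. Hence
\[
u(t',Z_{t'})-(t'-t)-(Z_{t'}-z)^2
\]
is a submartingale until $u=0$, or $t'=t+1/4$, or $|Z_{t'}-z|=1$. At that time it is nonpositive, so $u(t,z)=0$. Thus $I^*_t=2$ whenever $t\le1/2$ and $Z_t\le-2$. By symmetry, $I^*_t=1$ whenever $t\le1/2$ and $Z_t\ge2$.

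Let $\Omega_0$ be the event that, for every $k$, $Z>2$ at the end of the first quarter of $J_k$ and $Z<-2$ on the closed second half of $J_k$. It has probability $p>0$.

\medskip\noindent{\bf Step 2. Perturbation.} For $\omega,\delta\in(0,1)$ and $\alpha\in\R^{d-2}$, consider in both regimes the terminal reward
\[
g_\alpha:=\Big(\delta-\max_k\,{\rm dist}(q_k,\alpha_k+\omega\mathbb Z)\Big)^+.
\]
It satisfies {\bf (H0)}-{\bf (H1)}. Let $v^\alpha$ be the corresponding solution.

We modify $I^*$ as follows. Whenever it switches from $1$ to $2$ in the closed second quarter of some $J_k$, we remain in regime $1$ until the first of three events: $q_k$ hits $\alpha_k+\omega\mathbb Z$, or $I^*$ returns to $1$, or the third quarter of $J_k$ ends. This creates no additional switch. During a delay, $q_k$ is a martingale with volatility at least $|J_k|/4$, confined to an interval of length $\omega$. The expected total delay is therefore at most $C\omega^2$, and so is the loss of running reward.

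On $\Omega_0$, the last switch of $I^*$ in each $J_k$ goes from $1$ to $2$ and occurs in the second quarter. Outside an event of probability at most $C\omega^2$, each of the corresponding delays is shorter than $|J_k|/4$. It then ends with $q_k\in\alpha_k+\omega\mathbb Z$, and $q_k$ never moves again. Hence
\[
v_1^\alpha(0,0)-v_1(0,0)\ge\delta(p-C\omega^2)-C\omega^2.
\]
Take $\delta:=12\eps/p$ and $\omega:=c\sqrt\eps$ with $c$ small. For small $\eps$, the difference is at least $5\eps$, for every $\alpha$.

\medskip\noindent{\bf Step 3. Conclusion.} For both $g=0$ and $g=g_\alpha$, the algorithm is within $2\eps$ of the answer with probability at least $3/4$. With the same random numbers, the two runs coincide until a point of $\{g_\alpha>0\}$ is queried. On the input $g=0$, such a point is therefore queried with probability at least $1/2$. We can choose $\lfloor\omega/(2\delta)\rfloor^{d-2}$ values of $\alpha$ for which the sets $\{g_\alpha>0\}$ are disjoint. The expected number of evaluations of $g$ is thus at least
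\[
\tfrac12\lfloor\omega/(2\delta)\rfloor^{d-2}\ge c_d\,\eps^{-(d-2)/2}.
\]
This proves Theorem \ref{lower}. As $d$ is arbitrary, no bound of the form given in Theorem \ref{main} can hold under {\bf (H0)}-{\bf (H1)} alone.\ep

\end{document}
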